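# On the Exact Convergence Radius of an Ostrowski-Type Method in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the first derivative of an operator satisfy an affine invariant Lipschitz condition, with constant $\ell$, on a ball centered at a simple solution. For Newton's method, all iterations started in the ball are guaranteed to stay in it and converge exactly when the radius is at most $2/(3\ell)$. In this article, the same question is answered for an Ostrowski-type method with the integral divided difference. In Hilbert space, the exact radius is $0.5949\ldots/\ell$, and the convergence is at least cubic. In contrast to Newton's method, the answer depends on the norm. Over all Banach spaces, the exact radius for quadratic operators is $0.5849\ldots/\ell$, and the radius for general operators lies between $0.538/\ell$ and this number.

**Keywords:** Ostrowski-type method; Hilbert space; Banach space; optimal convergence radius

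## 1. Introduction

Let $E$ and $E_1$ be real Banach spaces and let $F:D\subset E\to E_1$. We study the approximation of a simple solution $x_*$ of

$$F(x)=0 \tag{1}$$

by the Ostrowski-type method

$$
\begin{aligned}
y_k&=x_k-F'(x_k)^{-1}F(x_k),\\
x_{k+1}&=y_k-\big(2[y_k,x_k;F]^{-1}-F'(x_k)^{-1}\big)F(y_k),
\end{aligned}\tag{2}
$$

where

$$[u,v;F]=\int_0^1F'(v+\theta(u-v))\,d\theta. \tag{3}$$

This is the method analyzed by Argyros, Argyros, Joshi, Regmi and George [1], with the divided difference of their examples. (The second substep is misprinted in [1] with $F(x_k)$; the proofs there use $F(y_k)$.) It has order four for smooth operators [2], and on the real line it belongs to King's family [3]. Other divided differences can lower the order of such methods [4].

The closest earlier result is Theorem 2 of [1]. It gives a convergence radius in terms of Lipschitz-type constants for $F'$ and the divided difference, without a claim of optimality. One of its hypotheses, $\|F'(x_*)^{-1}F'(v)\|\le\ell_1\|v-x_*\|$, cannot hold at $v=x_*$, and we do not use it. For Newton's method, the optimal radius $2/(3\ell)$ goes back to Rheinboldt [5] and to Traub and Woźniakowski [6]; see also [7]. We know of no corresponding result for method (2).

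Newton's radius is too large here. For example, let $F(u)=u-u^2/2$ on $\mathbb R$, so that $x_*=0$ and $\ell=1$. From $x_0=0.6$ we obtain $y_0=-0.45$ and $x_1=-0.636\ldots$, so the error increases.

We determine how far the radius can be enlarged when $\ell$ is the only constant given and the iterates must stay in the ball on which it is given. In Hilbert space, the quadratic above turns out to be the worst operator. It is no longer the worst for the $\ell^1$-norm on $\mathbb R^3$. Consequently, the Hilbert space radius cannot be obtained by any argument that is valid in every Banach space.

Our proof adds quadratic inequalities with suitable weights. This idea is familiar from performance estimation [8], which was applied to Newton-type methods in one variable in [9].

Section 2 contains two operator inequalities. The local convergence analysis is given for Hilbert spaces in Section 3 and for Banach spaces in Section 4. Examples and conclusions follow in Sections 5 and 6.

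## 2. Operator Inequalities

Define the polynomial

$$p(t)=t^5+3t^4+3t^3-t^2-t-1.$$

By Descartes' rule of signs, it has exactly one positive zero $\tau$, and evaluation gives $0.7343<\tau<0.73431$. Set

$$\rho=\frac{2\tau}{1+2\tau}=0.5949\ldots,\qquad \gamma=\frac{\tau}{1+\tau}\approx0.4234,\qquad \sigma=\gamma\tau\approx0.3109. \tag{4}$$

Define also

$$a=1+\tau,\quad c=1+\tau+\tau^2,\quad b=\frac ac,\quad m=2(c-1),\quad \nu=a^2-2b^2,\quad \kappa=2a^2b^2.$$

Their approximate values are $1.7343$, $2.2735$, $0.7628$, $2.5470$, $1.8440$ and $3.5006$, respectively. Direct substitution gives

$$1-\gamma=\frac1a,\quad 1+\sigma=\frac1b,\quad \frac m\gamma=2a^2,\quad \frac{\rho}{2-\rho}=\gamma,\quad \frac\rho2=\frac{\sigma}{\sigma+\tau},\quad \gamma+\gamma^2\tau=\tau-\gamma^2, \tag{5}$$

and

$$a(c-2)+2b-1=1+\frac{p(\tau)}{c}=1. \tag{6}$$

For bounded linear operators $G,S$ of norm less than one, define

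$$\Psi(G,S)=(I-G)^{-1}(I+S)(I-G)^{-1}-2(I-G)^{-1}+2(I+S)^{-1}-I. \tag{7}$$

With $V=(I-G)^{-1}-I$, this can be written as

$$\Psi(G,S)=V^2+VS+SV+VSV-S+2S^2(I+S)^{-1}. \tag{8}$$

We shall see that one step of method (2) multiplies the error by $-\Psi(G,S)$ for suitable $G$ and $S$. These operators need not commute.

**Lemma 1.** *Let $G,S$ be operators on a real Hilbert space with $\|G\|\le\gamma$ and $\|S\|<1$. Suppose that $Y=\sigma I-S$ satisfies*

$$2\langle\xi,Y\xi\rangle\ge3.7\,\|Y\xi\|^2\quad\text{for each }\xi. \tag{9}$$

*Then, $\|\Psi(G,S)\|\le1$.*

**Proof.** Set $X=\gamma I-G$. Expanding $\|\gamma\xi-X\xi\|^2\le\gamma^2\|\xi\|^2$, we get

$$2\langle\xi,X\xi\rangle\ge\gamma^{-1}\|X\xi\|^2\quad\text{for each }\xi. \tag{10}$$

Fix a vector $x$ and let

$$w=(I-G)^{-1}x,\qquad q=(I-G)^{-1}(I+S)w,\qquad \zeta=(I+S)^{-1}x.$$

Then, $\Psi x=q-2w+2\zeta-x$. Since $I-G=a^{-1}I+X$ and $I+S=b^{-1}I-Y$, we have

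$$w=a(x-Xw),\qquad q=cw-a(Xq+Yw),\qquad \zeta=b(x+Y\zeta). \tag{11}$$

We shall apply (10) to the vectors $f_1,f_2$, and (9) to the vectors $h_1,h_2$, defined by

$$mf_1=q+(c-2)w,\quad mf_2=q-cw,\quad \nu h_1=aw-2b\zeta,\quad \nu h_2=\frac\zeta b-\frac wa.$$

Set $P_i=Xf_i$ and $Q_i=Yh_i$. By (6) and (11),

$$\Delta:=x-\Psi x=amP_1+\nu Q_1. \tag{12}$$

Solving the defining relations for $w,q,\zeta$ gives

$$w=f_1-f_2=a(h_1+2b^2h_2),\qquad q=cf_1+(c-2)f_2,\qquad \zeta=b(h_1+a^2h_2).$$

These formulas express $Xw$, $Xq$, $Yw$ and $Y\zeta$ through $P_i,Q_i$. Substituting in (11), we obtain

$$
\begin{aligned}
mf_1&=amx-a(m+c)P_1+acP_2-a^2Q_1-\kappa Q_2,\\
mf_2&=-acP_1-a(c-2)P_2-a^2Q_1-\kappa Q_2,\\
\nu h_1&=\nu x-a^2P_1+a^2P_2-2b^3Q_1-\kappa bQ_2,\\
\nu h_2&=P_1-P_2+bQ_1+a^2bQ_2.
\end{aligned}
$$

Take the inner products of these equations with $P_1$, $P_2$, $Q_1$ and $\kappa Q_2$, respectively, and add. All products that mix the indices 1 and 2 cancel. If $\Sigma$ denotes the sum of the left-hand sides, then

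$$
\begin{aligned}
\Sigma=\langle x,\Delta\rangle&-a(m+c)\|P_1\|^2-2a^2\langle P_1,Q_1\rangle-2b^3\|Q_1\|^2\\
&-a(c-2)\|P_2\|^2-2\kappa\langle P_2,Q_2\rangle+\kappa a^2b\|Q_2\|^2.
\end{aligned}\tag{13}
$$

On the other hand, (5), (9) and (10) give

$$2\Sigma\ge2a^2\big(\|P_1\|^2+\|P_2\|^2\big)+3.7\nu\big(\|Q_1\|^2+\kappa\|Q_2\|^2\big). \tag{14}$$

It follows from (12)–(14) that

$$\|x\|^2-\|\Psi x\|^2=2\langle x,\Delta\rangle-\|\Delta\|^2\ge\sum_{i=1}^2\Big(\alpha_i\|P_i\|^2+2\beta_i\langle P_i,Q_i\rangle+\delta_i\|Q_i\|^2\Big),$$

where

$$
\begin{aligned}
\alpha_1&=2a^2+2a(m+c)-a^2m^2\approx3.22,&\qquad \alpha_2&=2a^2+2a(c-2)\approx6.96,\\
\beta_1&=2a^2-am\nu\approx-2.13,& \beta_2&=2\kappa\approx7.00,\\
\delta_1&=3.7\nu+4b^3-\nu^2\approx5.20,& \delta_2&=\kappa(3.7\nu-2a^2b)\approx7.82.
\end{aligned}
$$

By the enclosure for $\tau$, each value is correct to within $0.01$. Hence, $\alpha_i>0$, and

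$$\alpha_1\delta_1>16>\beta_1^2,\qquad \alpha_2\delta_2>54>\beta_2^2.$$

Both quadratic forms are therefore non-negative, and $\|\Psi x\|\le\|x\|$. □

**Lemma 2.** *Let $0<\varepsilon<1$, and let $L,N,T$ be operators on a real Hilbert space such that*

$$\|L\|\le\frac{\varepsilon\rho}2,\qquad \|N\|\le\frac{\varepsilon\rho}2,\qquad \|T\|\le\frac{\varepsilon\rho}2(\tau-\gamma^2),\qquad \|\gamma^2L+T\|\le\frac{\varepsilon^2}4. \tag{15}$$

*Set $G=(I-L)^{-1}N$ and $S=(I-L)^{-1}(\gamma^2L+T)$. Then,*

$$\|\Psi(G,S)\|\le\frac{5\varepsilon^2}{4+\varepsilon^2}.$$

**Proof.** Extend the operators to the complexified Hilbert space, which preserves their norms. We write $(\cdot,\cdot)$ for its inner product and $\langle\cdot,\cdot\rangle$ for the real part. With the latter, it is a real Hilbert space.

For complex $z$ with $|z|\le1$, let $L_z,N_z,T_z$ be the operators $L,N,T$ multiplied by $z/\varepsilon$, and form $G_z,S_z$ from them as in the statement. By (5) and (15), $\|G_z\|\le\gamma$ and $\|S_z\|\le\sigma$.

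We verify (9) for $Y=\sigma I-S_z$. The identity $S_z=L_z(S_z+\gamma^2I)+T_z$ gives

$$\|S_z\xi\|\le\frac{\sigma}{\sigma+\tau}\Big(\|S_z\xi+\gamma^2\xi\|+(\tau-\gamma^2)\|\xi\|\Big).$$

The Cauchy–Schwarz inequality with weights $\sigma+\gamma^2$ and $\tau-\gamma^2$ then yields

$$\frac{\sigma+\tau}{\sigma^2}\|S_z\xi\|^2\le\frac{\|S_z\xi+\gamma^2\xi\|^2}{\sigma+\gamma^2}+(\tau-\gamma^2)\|\xi\|^2.$$

Insert $S_z\xi=\sigma\xi-Y\xi$. The terms in $\|\xi\|^2$ cancel, and we are left with

$$2\langle\xi,Y\xi\rangle\ge\Big(\frac1\tau+\frac1\sigma-\frac1{\tau+\gamma}\Big)\|Y\xi\|^2.$$

The constant equals $3.71\ldots$, so Lemma 1 gives $\|\Psi(G_z,S_z)\|\le1$ for $|z|\le1$.

The function $z\mapsto\Psi(G_z,S_z)$ is holomorphic, and by (8) it equals $-z(\gamma^2L+T)/\varepsilon+O(z^2)$. For unit vectors $\xi,\eta$, set $g(z)=(\Psi(G_z,S_z)\xi,\eta)/z$. Then, $g$ is holomorphic in the unit disc, $|g|\le1$ by the Schwarz lemma, and $|g(0)|\le\varepsilon/4$. The Schwarz–Pick inequality ([10], Chapter I) gives

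$$|g(\varepsilon)|\le\frac{|g(0)|+\varepsilon}{1+\varepsilon|g(0)|}\le\frac{5\varepsilon}{4+\varepsilon^2}.$$

Since $G_\varepsilon=G$ and $S_\varepsilon=S$, the assertion follows. □

## 3. Local Convergence in Hilbert Space

Let $\ell,R>0$, and let $U$ be the open ball with center $x_*$ and radius $R/\ell$. The conditions (C) are as follows.

**(C1)** $U\subset D$, $F$ is Fréchet differentiable on $U$, $F(x_*)=0$, and $F'(x_*)$ is invertible.

**(C2)** For each $u,v\in U$,

$$\|F'(x_*)^{-1}(F'(u)-F'(v))\|\le\ell\|u-v\|.$$

**Definition 1.** *The number $R$ is admissible for a class of operators if, for each $F$ in the class satisfying (C) and each $x_0\in U$, the iterates of method (2) are well defined, remain in $U$ and converge to $x_*$.*

Method (2) is affine invariant. In the proofs, we replace $F$ by $u\mapsto\ell F'(x_*)^{-1}F(x_*+u/\ell)$, so that

$$E_1=E,\qquad x_*=0,\qquad F'(0)=I,\qquad \ell=1. \tag{16}$$

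Then, (3) and (C2) give, for points of $U$,

$$\|[u,v;F]-[u',v';F]\|\le\tfrac12\big(\|u-u'\|+\|v-v'\|\big). \tag{17}$$

The next lemma holds in every Banach space.

**Lemma 3.** *Suppose (C) and (16). Let $x\in U$ with $r=\|x\|<2/3$, and set $t=r/(2(1-r))$ and $M=[0,x;F]$. Then, the iterates $y$ and $x_+$ obtained from $x$ by one step of (2) are well defined, and $\|y\|\le tr$. The operators*

$$G=M^{-1}(M-F'(x)),\qquad S=M^{-1}([y,x;F]-M)$$

*satisfy*

$$\|G\|\le\frac{t}{1+t},\qquad \|S\|\le\frac{t^2}{1+t},\qquad y=-G(x-y),\qquad x_+=-\Psi(G,S)x. \tag{18}$$

**Proof.** By (17), $\|I-M\|\le r/2$ and $\|M-F'(x)\|\le r/2$. So, $M$ is invertible, $\|M^{-1}\|\le2/(2-r)$, and $\|G\|\le r/(2-r)=t/(1+t)$. In particular, $F'(x)=M(I-G)$ is invertible.

Since $F(x)=Mx$, we get $x-y=(I-G)^{-1}x$. Hence, $y=-G(x-y)$ and $\|y\|\le tr\le r$, so $y\in U$.

Again by (17), $\|[y,x;F]-M\|\le tr/2$. This gives the bound on $S$ and shows that $[y,x;F]=M(I+S)$ is invertible. Finally,

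$$F(y)=F(x)-[y,x;F](x-y)=M\big(x-(I+S)(I-G)^{-1}x\big).$$

Substitution in the second substep of (2) gives $x_+=-\Psi(G,S)x$. □

**Theorem 1.** *Let $E$ be a Hilbert space, and suppose that (C) holds with $R\le\rho$, where $\rho$ is given by (4). Then, for each $x_0\in U$, the iterates of method (2) are well defined, remain in $U$ and converge to $x_*$. Moreover, the numbers $r_k=\ell\|x_k-x_*\|$ satisfy*

$$r_{k+1}\le\frac{5r_k^3}{4\rho^2+r_k^2}. \tag{19}$$

**Proof.** Assume (16). Let $x\in U$ with $x\ne0$, and use the notation of Lemma 3. Since $r<\rho$, we have $t<\tau$. Hence, $\|y\|\le\tau r$ and $\|y\|\le\gamma\|x-y\|$.

We split the segment from $y$ to $x$ at the point $u=\gamma^2x+(1-\gamma^2)y$. The Hilbert space identity

$$\|u\|^2-\gamma^2\|x\|^2=(1-\gamma^2)\big(\|y\|^2-\gamma^2\|x-y\|^2\big)$$

shows that $\|u\|\le\gamma r$. By (3),

$$[y,x;F]=(1-\gamma^2)[u,x;F]+\gamma^2[y,u;F].$$

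Define

$$L=I-M,\qquad N=M-F'(x),\qquad T=(1-\gamma^2)\big([u,x;F]-M\big)+\gamma^2\big([y,u;F]-I\big).$$

Then, $\gamma^2L+T=[y,x;F]-M$, so $G$ and $S$ have the form required in Lemma 2.

Set $\varepsilon=r/\rho$. The first two bounds in (15) follow from (17). Using also (5), we get

$$\|T\|\le\frac{1-\gamma^2}2\|u\|+\frac{\gamma^2}2\big(\|y\|+\|u\|\big)\le\frac r2(\gamma+\gamma^2\tau)=\frac r2(\tau-\gamma^2).$$

Since $\rho^2<1-\rho$, we also have

$$\|\gamma^2L+T\|\le\frac{\|y\|}2\le\frac{r^2}{4(1-r)}\le\frac{\varepsilon^2}4.$$

Thus, (15) holds. Lemmas 2 and 3 give

$$\|x_+\|\le\frac{5r^2}{4\rho^2+r^2}\,\|x\|.$$

The factor is increasing in $r$ and less than one for $r<\rho$. The point $x=0$ is fixed by the method, and $\|y\|\le\|x\|$. All assertions follow by induction. □

Next, we show that the radius cannot be enlarged.

**Proposition 1.** *In each non-zero Hilbert space, no $R>\rho$ is admissible, even for the class of quadratic operators.*

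**Proof.** Let $e$ be a unit vector and set $F(u)=u-\frac12\langle u,e\rangle^2e$. Conditions (C) hold with $x_*=0$, $\ell=1$ and every $R$.

Let $x_0=re$ with $0<r<1$, and set $t=r/(2(1-r))$. Then, $y_0=-tre$, and $G,S$ act on $e$ as multiplication by $t/(1+t)$ and $t^2/(1+t)$. The computation of Lemma 3, carried out with these scalars, gives

$$x_1=-\Big(1+\frac{p(t)}{1+t+t^2}\Big)x_0. \tag{20}$$

The factor in parentheses exceeds one for $r>\rho$ and tends to infinity as $r\to1$. So, $\|x_1\|>R$ if $r$ is less than, and sufficiently close to, $\min\{R,1\}$. □

**Remark 1.** Convergence to $x_*$ itself can fail for each $R>\rho$. Take $E=\mathbb R$. If $R\le2/3$, the first step above uses only values of $F$ in $U$. We can alter $F$ smoothly outside $\overline U$ so that $x_1$ is another simple zero. If $R>2/3$, the classical example $F(u)=u-u|u|/2$ for Newton's method applies: at $x_0=\pm2/3$, the weight in the second substep of (2) vanishes, and $x_1=-x_0$.

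## 4. Local Convergence in Banach Space

For $0\le r\le2/3$, set

$$t=\frac r{2(1-r)},\qquad s=tr,\qquad d=\frac{t^2}{1+t},$$

and define the functions

$$\varphi(r)=2t^2+t^3+\frac{2d^2}{1-d},$$

$$\psi(r)=\frac{r^2s}{(1-r)(2-r)}+\frac{s^2}{2(1-r)}+\frac{2rs^2}{(2-r)(2-r-s)}. \tag{21}$$

Both $\varphi(r)$ and $\psi(r)/r$ are strictly increasing. We have

$$\varphi(0.538)=0.992\ldots,\qquad \psi(0.584)=0.577\ldots,\qquad \psi(0.585)=0.5853\ldots.$$

Denote by $\rho_Q=0.5849\ldots$ the unique positive solution of $\psi(r)=r$. Notice that $\rho_Q<\rho$.

**Theorem 2.** *Each $R\le0.538$ is admissible for the class of all operators between Banach spaces. For such $R$, conditions (C) and $x_0\in U$ imply $r_{k+1}\le\varphi(r_k)r_k$, where $r_k=\ell\|x_k-x_*\|$.*

**Proof.** By Lemma 3, the operators in (8) satisfy $\|V\|\le t$ and $\|S\|\le d$. Hence,

$$\|\Psi(G,S)\|\le t^2+d(1+t)^2+\frac{2d^2}{1-d}=\varphi(r)\le\varphi(0.538)<1.$$

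Induction completes the proof. □

For quadratic operators, that is, continuous polynomials of degree at most two, the worst error after one step can be found exactly.

**Theorem 3.** *Let $F$ be a quadratic operator between Banach spaces satisfying (C), and let $x_0\in U$ with $r=\ell\|x_0-x_*\|<2/3$. Then,*

$$\ell\|x_1-x_*\|\le\psi(r). \tag{22}$$

*Equality holds for every $r\in(0,2/3)$ for the operator*

$$F(u)=\Big(u_1,\ \ u_2-\tfrac12u_1^2-u_1u_2,\ \ u_3-u_1u_3-\tfrac12u_2^2+u_2u_3\Big) \tag{23}$$

*on $\mathbb R^3$ with the $\ell^1$-norm, where $x_*=0$, $\ell=1$ and $x_0=(r,0,0)$. Consequently, $R$ is admissible for the class of all quadratic operators between Banach spaces if and only if $R\le\rho_Q$.*

**Proof.** Under (16), we have $F(u)=u-\frac12W(u,u)$, where $W$ is symmetric and bilinear with $\|W\|\le1$. Set

$$v=-y_0,\qquad H=W(x_0,\cdot),\qquad K=W(v,\cdot).$$

Then, $\|H\|\le r$ and, by Lemma 3, $\|K\|\le\|v\|\le s$. The operators $A=F'(x_0)$, $M=[0,x_0;F]$ and $B=[y_0,x_0;F]$ are

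$$A=I-H,\qquad M=I-\tfrac12H,\qquad B=I-\tfrac12H+\tfrac12K.$$

We can write

$$-F(y_0)=v+\tfrac12Kv=Bv+\tfrac12Hv=Av+Hv+\tfrac12Kv.$$

Therefore, the second substep of (2) gives $x_1=(B^{-1}-A^{-1})Hv-\frac12A^{-1}Kv$. Adding and subtracting $M^{-1}Hv$, we obtain

$$-x_1=\tfrac12A^{-1}HM^{-1}Hv+\tfrac12A^{-1}Kv+\tfrac12B^{-1}KM^{-1}Hv. \tag{24}$$

We have

$$\|A^{-1}\|\le\frac1{1-r},\qquad \|M^{-1}\|\le\frac2{2-r},\qquad \|B^{-1}\|\le\frac2{2-r-s}.$$

So, the three terms of (24) are bounded in norm by the three terms of (21). This proves (22).

For the operator (23) and the standard basis $e_1,e_2,e_3$,

$$W(e_1,e_1)=W(e_1,e_2)=e_2,\quad W(e_1,e_3)=W(e_2,e_2)=e_3,\quad W(e_2,e_3)=-e_3,\quad W(e_3,e_3)=0.$$

Hence, $\|W\|=1$ in the $\ell^1$-norm. For $x_0=re_1$, the operator $H$ is multiplication by $r$ on the span of $e_2$ and $e_3$. Moreover,

$$v=\tfrac12A^{-1}Hx_0=se_2,\qquad Ke_2=se_3,\qquad Be_3=\Big(1-\frac{r+s}2\Big)e_3.$$

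Thus, the terms of (24) equal the terms of (21) multiplied by $e_2$, $e_3$ and $e_3$, respectively. It follows that $\|x_1\|=\psi(r)$.

If $R\le\rho_Q$, admissibility follows from (22) by induction, since $\psi(r)/r$ is increasing and less than one for $r<\rho_Q$. If $\rho_Q<R\le2/3$, then $\psi(r)>R$ for $r<R$ close to $R$, so $x_1\notin U$ for the operator (23). Larger values of $R$ are excluded by Proposition 1. □

## 5. Numerical Experiments

**Example 1.** Consider the operator of Example 4 in [1],

$$F(u)=\Big(e^{u_1}-1,\ \ \frac{e-1}2u_2^2+u_2,\ \ u_3\Big),\qquad x_*=0,$$

on $\mathbb R^3$ with the Euclidean norm. Its derivative is diagonal, and $e^{0.35}<e-1$. So, (C2) holds with $\ell=e-1$ on the ball of radius $0.35$, and Theorem 1 gives the radius

$$\frac{\rho}{e-1}=0.3462\ldots.$$

On the second coordinate axis, the substitution $u=-(e-1)u_2$ reduces the iteration to that of Proposition 1. By (20), this is exactly the radius of the largest open ball about $x_*$ on which a step never increases the error.

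The value $0.3827$ reported in [1] is therefore too large for the monotonicity estimate (51) stated there. For instance, $x_0=(0,-0.37,0)$ gives $y_0\approx(0,0.323,0)$ and $x_1\approx(0,0.596,0)$.

**Example 2.** For small $r>0$, define $F_r(u)=u-\frac12\max\{u-r/2,0\}^2$ on $\mathbb R$. Conditions (C) hold with $x_*=0$ and $\ell=1$. From $x_0=r$, we get

$$F_r'(x_0)=1-\frac r2,\qquad F_r(y_0)=y_0=-\frac38r^2+O(r^3),\qquad [y_0,x_0;F_r]=1-\frac r8+O(r^2).$$

Hence, $x_1=-\frac3{32}r^3+O(r^4)$. So, the exponent three in (19) cannot be raised in an estimate valid for all operators satisfying (C).

## 6. Conclusions

Under the Lipschitz condition (C2) on the convergence ball, the exact radius of method (2) with the divided difference (3) is $\rho/\ell=0.5949\ldots/\ell$ in every non-zero Hilbert space. For quadratic operators over all Banach spaces, it is the smaller number $\rho_Q/\ell=0.5849\ldots/\ell$, and the worst case occurs in dimension three.

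For general operators between Banach spaces, we have only shown that the best constant lies in $[0.538,\rho_Q]$. We have not determined the best radius when a smaller center-Lipschitz constant is also given, or when (C2) holds on a larger set that the iterates are allowed to enter.
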